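\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newcommand\cF{\mathcal{F}}
\newcommand\cP{\mathcal{P}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\E{\mathop{\mathbb{E}}}
\newcommand\bz{\boldsymbol{z}}
\newcommand\err{\mathrm{err}}
\newcommand\Var{\mathrm{Var}}
\newcommand\TV{\mathrm{TV}}
\newcommand\nada{n_{\mathrm{ada}}}
\newcommand\ndp{n_{\mathrm{dp}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{Differential Privacy Is Necessary for Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transfer theorem says that differential privacy makes a dataset reusable. We prove a converse. Fix a statistical task whose correctness is expressed by bounded linear constraints, such as finding a median, selecting a model, or minimizing a loss. Suppose that some mechanism, of any kind, answers $k$ adaptively chosen instances of the task from $n$ samples, where $k$ exceeds a constant multiple of $n$. We show that the task then has a differentially private algorithm, and that for all large $K$, it is possible to answer $K$ instances privately from $\tilde O(n\sqrt{K/k})$ records. Together with a transfer theorem in the usual direction, this shows that for many queries the adaptive and private sample complexities agree, up to logarithmic factors and a constant factor in accuracy.

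It follows that the cost of $k$ adaptive analyses is either $\tilde\Theta(\sqrt k)$ or $\Omega(k)$ for every nontrivial problem of this kind, and that private solvability decides which. For medians of real-valued statistics, no method improves on sample splitting by more than a logarithmic factor. A converse with polynomial overhead holds for arbitrary statistical tasks. The proof uses no fingerprinting code. It follows the analyst's posterior belief about who is in the sample.
\end{abstract}

\section{Introduction}
An analyst who picks each question after seeing earlier answers can overfit a dataset even when each analysis would be sound in isolation. Sample splitting prevents this by giving each of $k$ analyses its own data, at a cost linear in $k$.

The \emph{transfer theorem} \citep{DFHPRR15a,BNSSSU16,JLNRSS19} offers a way to pay $\sqrt k$ instead: answers that are differentially private and accurate on the sample are also accurate on the population. Privacy looks like much more than the problem calls for. It protects every record of every dataset against an observer who knows all the other records, whereas the analyst only wants correct answers on a random sample. It also rules out simple analyses, such as the median of a real-valued statistic \citep{BNSV15}. Many other sufficient conditions have therefore been proposed, including short description length \citep{DFHPRR15b}, compression \citep{CLNRW16}, leave-one-out stability \citep{FS18}, local statistical stability \citep{LS19}, and subsampling \citep{Bla23}. Behind these proposals is a basic question: is there a task for which data can be reused more efficiently than privacy allows?

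We show that, once the queries outnumber the samples, the answer is essentially no. In our model a task is fixed, and in each round the analyst chooses how to turn records into examples for it: which statistic to compute, which features and labels to use, which subgroup to exclude. Our results are as follows.
\begin{enumerate}
\item \emph{A converse transfer theorem} (Theorem \ref{thm:main}). Any mechanism that answers $k\ge Cn$ adaptive queries to accuracy $\alpha$ from $n\ge\alpha^{-2}$ samples can be turned into a differentially private mechanism with sample error $O(\alpha)$. For constant $\epsilon$, the new mechanism answers one query from $O(n\log(1/\delta))$ records, and $K\ge k^7$ queries from $\tilde O(n\sqrt{K/k})$ records. Nothing is assumed about how the original mechanism works. It need not even be accurate on its sample.
\item \emph{An equivalence} (Corollary \ref{cor:equiv}). For large $k$, the adaptive sample complexity is $\tilde O(\Lambda\sqrt k)$ if and only if the private sample complexity is, up to a constant factor in $\alpha$. The coefficient $\Lambda$ is the same on both sides, including its dependence on dimension and accuracy.
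\item \emph{A dichotomy} (Theorem \ref{thm:dich}). A nontrivial family of tasks costs $\tilde\Theta(\sqrt k)$ samples if it is privately solvable, and $\Omega(k)$ samples otherwise. Rates such as $k^{2/3}$ do not occur. Real-valued medians are on the linear side (Theorem \ref{thm:median}).
\end{enumerate}
These results cover all tasks in which correctness is a family of bounded linear constraints on the distribution. Appendix \ref{app:general} proves a converse for arbitrary tasks, at a polynomial cost. All of our reductions are information theoretic, and we make no claim about running time.

\subsection{Proof Techniques}
\paragraph{Prior Work}
Lower bounds in this area come from explicit attacks. \citet{HU14} and \citet{SU15} encrypt queries so that the mechanism can evaluate them only on its own sample. They then use a fingerprinting code to identify the sample and remove it from later queries. As \citet{SU15} observe, their bound shows that at constant accuracy an optimal mechanism for linear queries may as well be private. That conclusion comes from computing two sample complexities separately and finding that they match. Each new task needs a new code \citep{LT25}, and the argument does not produce a private algorithm.

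\paragraph{Our Approach}
\citet{JLNRSS19} proved the transfer theorem by studying the posterior distribution of the dataset given the transcript. We use the same object in the opposite direction. We keep the encryption step, and replace the code by an analyst who tracks the posterior probability that each individual is in the sample. She excludes those for whom it is high, and asks the most revealing question about the rest. Whenever an answer depends on an individual's example, that individual's posterior must move. A bounded martingale has only constant total variance to spend over $k$ rounds. So at some point in the interaction, \emph{every} query she could ask would be answered accurately, and with average influence $O(1/k)$ per individual. We freeze the mechanism at that point and obtain a stable rule for the task.

The remaining difficulty is to pass from small average influence to worst-case privacy without losing a polynomial factor. A few records may be very influential, and deleting them could bias the answers. We therefore extract a rule whose inputs are divided into levels of geometrically decreasing size, with small average influence \emph{within each level}. A record that has had too much influence is promoted to the next level. The bound for each level guarantees that the next one has room. Promotions are randomized, so that a record has almost no effect on when the others are promoted.

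\subsection{Further Related Work}
For linear queries, \citet{GLL26} recently obtained the nearly optimal bound $\tilde O(\sqrt k/\alpha+1/\alpha^2)$, which is out of reach for mechanisms that are also sample accurate \citep{NSSSU18}. They reweight a private sample with an online learner that is corrected by held-out data. The second part of Theorem \ref{thm:forward} applies their design to general tasks. \citet{CKM26} show that randomness is necessary for answering more than $\tilde O(n)$ linear queries.

\citet{LS19} characterize when a given sample-accurate mechanism generalizes, using a notion weaker than privacy. \citet{CLNRW16} show that a single analysis can generalize robustly without being privately solvable. \citet{BGH23} prove that privacy, replicability \citep{ILPS22}, and perfect generalization are equivalent up to nearly quadratic overhead. Those equivalences start from a stability hypothesis, and ours starts from correctness alone. Once a stable rule is available, privacy for one query is a variant of known conversions \citep{GKM21,BGH23,KKMV23}. We give a construction that also preserves individual influences. Measuring information about membership in a larger population goes back to \citet{SZ20}, and retiring records that have spent their own budgets appears in \citet{FZ21} and \citet{KMS21}. In our setting a record's spending depends on the other records, so the accounting must itself be protected.

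\section{Preliminaries}
For a function $g$ and a distribution $D$, write $g(D)=\E_{z\sim D}[g(z)]$. A tuple used in place of a distribution stands for its empirical distribution.

\begin{definition}
A \emph{task} consists of a finite set of examples $\cZ$ containing a blank example $\bot$, a finite set of answers $\cY$, and for each $y\in\cY$ a nonempty finite family $\cF_y$ of \emph{tests} $g:\cZ\to[-1,1]$ with $g(\bot)=0$. The error of $y$ on a distribution $D$ over $\cZ$ is
$$\err(D,y)=\max_{g\in\cF_y}g(D).$$
\end{definition}

On non-blank examples, mean estimation has the tests $\pm(z-y)$, and query release has one such pair for each statistic. The median has the tests $\mathbf 1[z<y]-\frac12$ and $\mathbf 1[z>y]-\frac12$. Minimizing a $[0,1]$-valued loss has a test $\mathrm{loss}(y,z)-\mathrm{loss}(\theta,z)$ for each competitor $\theta$; this includes classification, regression, and model selection. The blank lets an analyst exclude records from an analysis. Our reductions do not depend on $|\cZ|$ or $|\cY|$, and we treat a continuous problem as the family of its finite discretizations.

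Let $\cP$ be a distribution on a finite data domain $\cX$. A \emph{query} $q$ maps each record $x\in\cX$ to a distribution $q(x)$ on $\cZ$. We write $q(\cP)$ and $q(S)$ for the averages of $q(x)$ over $\cP$ and over a dataset $S$. A stateful mechanism $M$ holding $S$ receives queries $q_1,\dots,q_k$ from an analyst, and returns $y_t\in\cY$ before $q_{t+1}$ is chosen. The queries and answers form the transcript.

\begin{definition}
$M$ is $(\alpha,\beta)$-\emph{sample accurate} if $\Pr[\max_t\err(q_t(S),y_t)>\alpha]\le\beta$ for every analyst and every dataset $S$. It is $(\alpha,\beta)$-\emph{distributionally accurate} if $\Pr[\max_t\err(q_t(\cP),y_t)>\alpha]\le\beta$ for every analyst and every $\cP$, when $S\sim\cP^n$.
\end{definition}

\begin{definition}[\cite{DMNS06}]
Distributions $p,p'$ are $(\epsilon,\delta)$-\emph{indistinguishable} if $p(E)\le e^\epsilon p'(E)+\delta$ and $p'(E)\le e^\epsilon p(E)+\delta$ for all events $E$. $M$ is $(\epsilon,\delta)$-\emph{differentially private} if, for every analyst, the transcripts on any two datasets that differ in one record are $(\epsilon,\delta)$-indistinguishable.
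\end{definition}

We compare two quantities. Let $\nada(k,\alpha)$ be the least positive dataset size at which, on every finite $\cX$, some mechanism is $(\alpha,1/3)$-distributionally accurate for $k$ queries. Let $\ndp(k,\alpha,\epsilon,\delta)$ be the least at which, on every finite $\cX$, some mechanism for $k$ queries is $(\epsilon,\delta)$-differentially private and $(\alpha,\delta)$-sample accurate. Throughout, $\alpha,\epsilon,\delta\in(0,1]$.

Norms are Euclidean, $\TV$ is total variation distance, and $H(p,p')=\|\sqrt p-\sqrt{p'}\|^2=2-2\sum_y\sqrt{p(y)p'(y)}$. For $\bz\in\cZ^J$, let $\bz^{j\leftarrow z}$ be $\bz$ with coordinate $j$ replaced by $z$. For a vector-valued $f$ and a product distribution $\mu=\prod_j\mu_j$ on $\cZ^J$, put
$$\Var_\mu f=\E_\mu\|f-\E_\mu f\|^2,\qquad V_j(\mu)=\tfrac12\E_{\bz\sim\mu,\;z\sim\mu_j}\|f(\bz)-f(\bz^{j\leftarrow z})\|^2.$$
The Efron--Stein inequality gives $\Var_\mu f\le\sum_jV_j(\mu)$. Since $V_j$ is an expected conditional variance, $V_j(\mu)\le\E_\mu\|f-f'\|^2$ for every $f'$ that ignores coordinate $j$. The following object connects the two halves of our proof. It should be thought of as the square root of an algorithm's output distribution.

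\begin{definition}
A \emph{stable rule} is a map $f:\cZ^J\to\mathbb R_{\ge0}^{\cY}$ such that $0.99\le\|f(\bz)\|^2\le1$ for all $\bz$, and $\Var_\mu f\le1/9$ for all product distributions $\mu$.
\end{definition}

\section{A Converse to the Transfer Theorem}\label{sec:converse}
\begin{theorem}[Converse Transfer Theorem]\label{thm:main}
Fix a task, and let $n,k$ be integers with $n\ge\max\{\nada(k,\alpha),\alpha^{-2}\}$ and $k\ge2^{17}n$. Then for all $\epsilon,\delta$ and all $K\ge k$:
\begin{align}
\ndp(1,3\alpha,\epsilon,\delta)&=O\Big(\frac n\epsilon\log\frac2{\epsilon\delta}\Big),\label{eq:one}\\
\ndp(K,25\alpha,\epsilon,\delta)&=O\bigg(\Big(\frac n\epsilon\sqrt{\frac Kk}+\frac{n^2k^2}{\epsilon^2}\Big)\log^4\frac K{\epsilon\delta}\bigg).\label{eq:many}
\end{align}
The implied constants are absolute.
\end{theorem}

We assume the hypotheses of the theorem throughout this section.

\subsection{From Adaptive Accuracy to a Stable Rule}
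An \emph{oracle} on a finite population $I$ is a stateful randomized algorithm that begins by secretly choosing a set $U\subseteq I$. In each round it is handed a \emph{table} in $\cZ^I$, reads only the entries indexed by $U$, and returns an answer. A \emph{strategy} chooses each table as a function of the earlier answers. A \emph{history} $\pi$ lists the tables and answers so far, and we consider only histories of positive probability. The one-time pad argument of \citep{HU14,SU15} turns any mechanism into an oracle. We include it in Appendix \ref{app:converse}.

\begin{lemma}\label{lem:pad}
For every finite $I$ there is an oracle, whose set $U$ is formed by $n$ independent uniform draws from $I$, with the following property. Against every strategy, with probability at least $2/3$, each of its first $k$ answers has error at most $\alpha$ on the corresponding table.
\end{lemma}

An oracle cannot use an individual's entry without giving evidence that the individual is in $U$. Bayes' rule makes this exact. Let $W_i(\pi)=\sqrt{\Pr[i\notin U\mid\pi]}$.

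\begin{lemma}[Exposure Lemma]\label{lem:expose}
Fix an oracle, a history $\pi$, the next table, and $i$ with $W_i(\pi)>0$. Let $A$ be the law of the next answer given $\pi$, and let $A_i$ be its law given $\pi$ and $i\notin U$. Then $A_i$ does not depend on entry $i$ of the table, and the next history $\pi'$ satisfies
$$\E[W_i(\pi')\mid\pi]=W_i(\pi)\big(1-\tfrac12H(A,A_i)\big).$$
\end{lemma}
\begin{proof}
When $i\notin U$, entry $i$ is not read. If the answer is $y$, then $W_i(\pi')^2=W_i(\pi)^2A_i(y)/A(y)$. Take square roots and average over $y\sim A$.
\end{proof}

If $W_i$ reaches $0$ it stays there, so every $W_i$ is a supermartingale. Call $i$ \emph{hidden} at $\pi$ if $\Pr[i\in U\mid\pi]\le1/2$. For hidden $i$, the expected decrease in $W_i$ is at least $H(A,A_i)/3$.

Let $L$ be the least integer with $2^L\ge64n$. Let $J$ be a disjoint union of \emph{levels} $J_0,\dots,J_L$ of sizes $m_b=2^{L-b}$. Then $m=|J|=2^{L+1}-1$ satisfies $64n\le m<256n$.

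\begin{lemma}\label{lem:rule}
There is a stable rule $f$ on $\cZ^J$ such that:
\begin{enumerate}
\item[(a)] $f_y(\bz)>0$ only if $\err(\bz,y)\le2\alpha$;
\item[(b)] for every product distribution $\mu$ and every level $b$,
$$\Var_\mu f\le\frac{52m}k\qquad\text{and}\qquad\frac1{m_b}\sum_{j\in J_b}V_j(\mu)\le\frac{52(L+1)}k.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:pad} to a disjoint union $I=I_0\cup\dots\cup I_L$ with $|I_b|=2m_b$. The number of draws in $I_b$ has mean and variance at most $m_b/64$. By Chebyshev's inequality, the probability that $|U\cap I_b|>m_b/2$ for some $b$ is at most $\sum_b64/(961m_b)<1/6$. Condition the oracle's draws on the complement of this event. Against every strategy, the resulting oracle makes an error larger than $\alpha$ with probability at most $1/2$.

At every history $\pi$, the posterior membership probabilities in $I_b$ sum to at most $m_b/2$, so at least $m_b$ members of $I_b$ are hidden. Fix an injection $\iota_\pi:J\to I$ sending each $J_b$ to hidden members of $I_b$. To \emph{play} $\bz\in\cZ^J$ is to submit the table with $z_j$ in entry $\iota_\pi(j)$ and blanks in the other $m$ entries. The error of $y$ on this table is $\frac12\err(\bz,y)$. Let $A_\pi(\bz)$ be the law of the answer, and let $A_{\pi,j}(\bz)$ be its law given also that $\iota_\pi(j)\notin U$. Define
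$$h_{\pi,j}(\bz)=H\big(A_\pi(\bz),A_{\pi,j}(\bz)\big),\qquad \beta_\pi(\bz)=\Pr_{y\sim A_\pi(\bz)}[\err(\bz,y)>2\alpha].$$
Give each member of $J_b$ and of $I_b$ the weight $\lambda=\frac1m+\frac1{(L+1)m_b}$. The weights sum to $2$ on $J$ and to $4$ on $I$. Consider the strategy that always plays a maximizer of
$$\mathrm{score}_\pi(\bz)=\sum_{j\in J}\lambda_jh_{\pi,j}(\bz)+2\beta_\pi(\bz).$$

The potential $\sum_{i\in I}\lambda_iW_i$ lies in $[0,4]$. By Lemma \ref{lem:expose}, its expected decrease in a round is at least $\frac13\sum_j\lambda_jh_{\pi,j}$. So the first term of the score has expected sum at most $12$ over all $k$ rounds. Call a round \emph{clean} if no earlier answer had error larger than $\alpha$ on its table. The expected sum of $\beta_\pi$ over clean rounds is the probability of ever making such an error, which is at most $1/2$. Thus the expected total score of the clean rounds is at most $13$, while their expected number is at least $k/2$. There is therefore a history $\pi$ at which the score played is at most $26/k$. Because the strategy maximizes,
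$$\mathrm{score}_\pi(\bz)\le26/k\quad\text{for every }\bz\in\cZ^J.$$

Fix this $\pi$ and set $f_y(\bz)=\sqrt{A_\pi(\bz)(y)}\cdot\mathbf 1[\err(\bz,y)\le2\alpha]$. Then (a) holds, and $\|f\|^2=1-\beta_\pi\ge1-13/k\ge0.99$. The function $\sqrt{A_{\pi,j}}$ ignores coordinate $j$, and $\|f-\sqrt{A_{\pi,j}}\|^2\le2\beta_\pi+2h_{\pi,j}$. Hence for every product $\mu$,
$$\sum_j\lambda_jV_j(\mu)\le2\E_{\bz\sim\mu}[\mathrm{score}_\pi(\bz)]\le52/k.$$
The two terms of $\lambda_j$ give the two bounds in (b), the first by Efron--Stein. Finally, $52m/k\le52\cdot256/2^{17}<1/9$, so $f$ is stable.
\end{proof}

Let $\bar\mu=\frac1m\sum_j\mu_j$. If some test $g\in\cF_y$ has $g(\bar\mu)>3\alpha$, then $f_y(\bz)>0$ requires $g(\bz)$ to fall more than $\alpha$ below its mean. By Chebyshev's inequality,
\begin{equation}\label{eq:valid}
\err(\bar\mu,y)>3\alpha\quad\Longrightarrow\quad\mu[f_y>0]\le\frac1{m\alpha^2}\le\frac1{64}.
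\end{equation}

\subsection{Privacy for One Query}
A stable rule may still reveal an input outright with small probability. We prevent this by suppressing any weight that an answer receives from only a minority of inputs. For an integer $r\ge2$, let $\varphi(v)=\min\{1,2v\}^r$ and $\tau=2^{2-r}$. For a product distribution $\mu$, define
$$F(\mu)=\E_\mu f,\qquad G_y(\mu)=\int_0^1\varphi\big(\mu[f_y>s]\big)\,ds,\qquad p_\mu(y)=\frac{G_y(\mu)^2}{\|G(\mu)\|^2}.$$

\begin{lemma}\label{lem:sampler}
For any stable rule and any product distributions $\mu,\mu'$:
\begin{enumerate}
\item[(a)] $\|G(\mu)\|\ge1/2$, and $G_y(\mu)\le2F_y(\mu)$ for all $y$.
\item[(b)] The answers with $\mu[f_y>0]\le1/4$ have total probability at most $4\tau^2$ under $p_\mu$.
\item[(c)] If $\TV(\mu,\mu')\le1/R$ with $R\ge8$, then $|\ln(p_\mu(y)/p_{\mu'}(y))|\le40r/R$ outside a set that has probability at most $16R^2\tau^2$ under both $p_\mu$ and $p_{\mu'}$.
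\end{enumerate}
\end{lemma}
\begin{proof}
Write $F,G$ and $F',G'$ for the vectors at $\mu$ and $\mu'$. Note that $\|F\|\le1$, that $\varphi(v)\le2v$ always, and that $\varphi(v)\le\tau v$ for $v\le1/4$.

(a) Let $\sigma_y$ be the standard deviation of $f_y$. Cantelli's inequality gives $\mu[f_y>s]\ge1/2$ for $s<F_y-\sigma_y$, so $F_y\le G_y+\sigma_y$. Hence $\|G\|\ge\|F\|-\|\sigma\|\ge\sqrt{0.99-1/9}-1/3>1/2$. The upper bound follows by integrating $\varphi(v)\le2v$.

(b) These answers have $G_y\le\tau F_y$. Now use (a).

(c) We may assume $R\tau\le1$, since otherwise the claim is vacuous. Let $|v-v'|\le1/R$. If $v'>1/4$, then $v\ge(1-4/R)v'\ge e^{-8/R}v'$. So in all cases $\varphi(v')\le e^{8r/R}\varphi(v)+\tau v'$. Integrating,
$$G'_y\le e^{8r/R}G_y+\tau F'_y,$$
and likewise with the roles exchanged. By (a), $\|G\|$ and $\|G'\|$ are within a factor $e^{8r/R}+2\tau\le e^{10r/R}$ of each other. The set $B=\{y:\max(G_y,G'_y)\le R\tau(F_y+F'_y)\}$ has probability at most $4R^2\tau^2\|F+F'\|^2\le16R^2\tau^2$ under both laws. If $y\notin B$ and, say, $G'_y\ge G_y$, then $(1-1/R)G'_y\le e^{8r/R}G_y$. So $G_y$ and $G'_y$ are also within a factor $e^{10r/R}$. Squaring both ratios gives the claim.
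\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, bound (\ref{eq:one})]
Given a dataset $S$ of size $Rm$ and a query $q$, sample from $p_\mu$ with $\mu=q(S)^J$. Changing one record moves $\mu$ by at most $1/R$ in total variation. By Lemma \ref{lem:sampler} and (\ref{eq:valid}), this mechanism is $(40r/R,16R^2\tau^2)$-differentially private and $(3\alpha,4\tau^2)$-sample accurate. Take $R=\lceil40r/\epsilon\rceil$, with $r$ a sufficiently large multiple of $\log(2/(\epsilon\delta))$.
\end{proof}

\subsection{Privacy for Many Queries}
Composing this mechanism $K$ times would cost about $n\sqrt K$ records. To save a factor of $\sqrt k$ we use the bounds for the individual levels. For a sufficiently large absolute constant $C$, set
$$r=\Big\lceil C\ln\frac K{\epsilon\delta}\Big\rceil,\qquad R=\bigg\lceil\frac{r^4}\epsilon\sqrt{\frac Kk}+\frac{r^3nk^2}{\epsilon^2}\bigg\rceil,\qquad N=R\,2^{L-2},\qquad\eta=\frac k{2^{12}(L+1)K}.$$
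Then $N\le32nR$ satisfies the bound in (\ref{eq:many}). Also $L+1\le r$ and $Rm_b=4N2^{-b}$.

\paragraph{The mechanism}
The dataset is $S=(S_1,\dots,S_N)$. Every record starts at level $0$. A record that reaches level $L+1$ is \emph{retired}, and the others are \emph{active}. Levels are not published. Write $[\bot]$ for the point mass on the blank. On receiving a query $q$:
\begin{enumerate}
\item If some level $b\le L$ holds more than $Rm_b/2$ records, give up and return a fixed answer from now on.
\item Form the product distribution $\mu$ whose marginals for $j\in J_b$ are
$$\mu_j=[\bot]+\frac1{Rm_b}\sum_{u\text{ at level }b}\big(q(S_u)-[\bot]\big).$$
Return an answer $y\sim p_\mu$.
\item For each active record $u$, at level $b$, compute the \emph{cost}
$$c_u=\frac1{m_b}\sum_{j\in J_b}\ \E_{\bz\sim\mu,\;z\sim q(S_u)}\big\|f(\bz^{j\leftarrow z})-f(\bz^{j\leftarrow\bot})\big\|^2$$
and the \emph{hazard} $x_u=\eta(c_u+1/k)$. Independently promote each active $u$ by one level with probability $1-e^{-x_u}$.
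\end{enumerate}
The squared distance in step 3 lies in $[0,2]$, because both vectors are nonnegative and have norm at most $1$.

Call a run \emph{crowded} once, for some $1\le b\le L+1$, more than $N2^{-b}$ records have been promoted into level $b$. A run that is not crowded does not give up.

\begin{lemma}\label{lem:crowd}
For every dataset and analyst, the run becomes crowded with probability at most $(L+1)e^{-R/16}$. The same holds if one record is withheld from the start and all parameters are unchanged.
\end{lemma}
\begin{proof}
In a round that passes step 1, each $\mu_j$ with $j\in J_b$ is the sum of $\frac1{Rm_b}\sum_uq(S_u)$ and a mass of at least $1/2$ on $\bot$. In the definition of $V_j$, keep only the outcomes in which one of the two draws from $\mu_j$ comes from each part. Averaging over $j\in J_b$ and applying Lemma \ref{lem:rule} gives
$$\frac1{2Rm_b}\sum_{u\text{ at level }b}c_u\le\frac1{m_b}\sum_{j\in J_b}V_j(\mu)\le\frac{52(L+1)}k.$$
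So the hazards at level $b$ sum to at most $105(L+1)\eta Rm_b/k$ in each round, and to at most $\nu=N2^{-b}/8$ over $K$ rounds. Let $X$ be the number of promotions out of level $b$. Each promotion has conditional probability at most its hazard, so $\E[e^X]\le e^{(e-1)\nu}$. Therefore $\Pr[X>N2^{-b-1}]=\Pr[X>4\nu]\le e^{-2\nu}\le e^{-R/16}$. Sum over $0\le b\le L$.
\end{proof}

The cost of a record controls how much the answer reveals about it.

\begin{lemma}\label{lem:cost}
Let $\mu$ be as in step 2, and let $\mu'$ be obtained by omitting an active record $u$. Then $\TV(\mu,\mu')\le1/R$ and
$$H(p_\mu,p_{\mu'})\le\frac{64r^2}{R^2}\Big(c_u+\frac2R\Big).$$
\end{lemma}
\begin{proof}
Let $b$ be the level of $u$. Only the $m_b$ marginals in $J_b$ change, each by $(q(S_u)-[\bot])/(Rm_b)$. This gives the first claim. Change these marginals one at a time, and let $\mu^{(j)}$ be the hybrid just before coordinate $j$ changes. The function $\varphi$ is $2r$-Lipschitz, and $\int|\mathbf 1[a>s]-\mathbf 1[a'>s]|\,ds=|a-a'|$. So
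$$|G_y(\mu)-G_y(\mu')|\le\frac{2r}R\cdot\frac1{m_b}\sum_{j\in J_b}\ \E_{\bz\sim\mu^{(j)},\;z\sim q(S_u)}\big|f_y(\bz^{j\leftarrow z})-f_y(\bz^{j\leftarrow\bot})\big|.$$
Square, apply Jensen's inequality, and sum over $y$. Since $\TV(\mu^{(j)},\mu)\le1/R$, we obtain $\|G(\mu)-G(\mu')\|^2\le4r^2(c_u+2/R)/R^2$. Both vectors have norm at least $1/2$, so normalizing them multiplies their distance by at most $4$.
\end{proof}

We add up these bounds with a standard moment calculation, given in Appendix \ref{app:converse}.

\begin{lemma}\label{lem:compose}
Let $\theta\ge1$. Consider two random sequences of the same fixed length over finite alphabets. Suppose that after each prefix possible for both, the laws $p,p'$ of the next symbol satisfy $|\ln(p/p')|\le1/\theta$ outside a set $B$. Suppose also that along every chain of such prefixes, $\sum\max\{p(B),p'(B)\}\le\xi$ and $\sum H(p,p')\le v$. If $\theta\xi+18\theta^2v\le1$, then the sequences are $(\epsilon',\xi+e^{1-\theta\epsilon'})$-indistinguishable for every $\epsilon'>0$.
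\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}, bound (\ref{eq:many})]
Put $\theta=r/\epsilon$, $\xi=16KR^2\tau^2$, and $\zeta=(L+1)(e^{-r}+e^{-R/16})$. Since $r^3\le R\le3r^4K^3/\epsilon^2$, each of $\theta\xi$, $\zeta$, and $e^{1-r/2}$ is at most $\delta/100$ when $C$ is large.

\emph{Accuracy.} By Lemma \ref{lem:crowd}, Lemma \ref{lem:sampler}(b), and (\ref{eq:valid}), except with probability $\zeta+4K\tau^2\le\delta$, the run is never crowded and every answer has $\err(\bar\mu,y)\le3\alpha$. In that case at most $N2^{-L-1}\le\alpha N$ records retire. Every test satisfies $g(\bar\mu)=\frac1{Rm}\sum_{u\text{ active}}g(q(S_u))$, and $Rm\le8N$. Hence $g(q(S))\le8\cdot3\alpha+\alpha=25\alpha$ for all $g\in\cF_y$.

\emph{Privacy.} It suffices to consider a deterministic analyst. Fix $S$ and an index $u^*$. We compare the \emph{real run} on $S$ with the \emph{reference run} in which $u^*$ is withheld. Let the \emph{view} consist of the answers and of the promotion decisions for all records other than $u^*$.

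In the real run, implement the promotions of $u^*$ with independent $\mathrm{Exp}(1)$ clocks, one per level: $u^*$ leaves a level when its total hazard there reaches that level's clock. By memorylessness this has the right law. Now make two modifications. Cap each clock at $r$, and stop either run as soon as the promotions in the view make it crowded, padding the view with dummy symbols. By Lemma \ref{lem:crowd}, each view changes by at most $\zeta$ in total variation. Before the stop, level $b$ holds at most $N2^{-b}+1\le Rm_b/2$ records, so neither run gives up.

Condition on the capped clocks. A prefix of the view now determines all levels in both runs, and hence the distributions $\mu$ and $\mu'$ that they use. Once $u^*$ retires, $\mu=\mu'$. Each hazard is at most $1$, so along every view the costs of $u^*$ in its active rounds sum to at most $(L+1)(r+1)/\eta$. The view has two kinds of symbols.

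For an \emph{answer}, Lemma \ref{lem:sampler}(c) bounds the log-likelihood ratio by $40r/R\le1/\theta$, outside sets whose probabilities sum to at most $\xi$. Lemma \ref{lem:cost} bounds $H$.

For the \emph{promotion decision} of a record $u\ne u^*$, let $x,x'$ be the hazards in the two runs. The two costs are expectations of the same $[0,2]$-valued function under $\mu$ and $\mu'$. So $|x-x'|\le2\eta/R$, while $x,x'\ge\eta/k$. Since $(1-e^{-x})/x$ is decreasing, both outcomes have log-likelihood ratio at most $2k/R\le1/\theta$ in absolute value. The decision is distributed as the indicator that a Poisson variable with mean $x$ or $x'$ is nonzero. By data processing,
$$H\le2-2e^{-(\sqrt x-\sqrt{x'})^2/2}\le\frac{(x-x')^2}{(\sqrt x+\sqrt{x'})^2}\le\frac{\eta k}{R^2}.$$

There are $K$ answers and at most $KN$ decisions. Using $R\ge k$, the sum of $H$ along any view is at most
$$v=\frac{64r^2}{R^2}\Big(\frac{(L+1)(r+1)}\eta+\frac{2K}R\Big)+\frac{KN\eta k}{R^2}=O\Big(\frac{r^5K}{kR^2}+\frac{nk^2}R\Big)=O\Big(\frac{\epsilon^2}{r^3}\Big).$$
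Thus $\theta\xi+18\theta^2v\le1$ for large $C$, and Lemma \ref{lem:compose} applies with $\epsilon'=\epsilon/2$. Average over the clocks and undo the modifications. The real and reference transcripts are then $(\epsilon/2,\delta')$-indistinguishable, with $\delta'=\xi+e^{1-r/2}+3\zeta\le\delta/3$. Two datasets that differ only at $u^*$ have the same reference run. Their transcripts are therefore $(\epsilon,(1+e^{\epsilon/2})\delta')$-indistinguishable, and $(1+e^{\epsilon/2})\delta'\le\delta$.
\end{proof}

\section{Applications: The Price of Adaptivity}\label{sec:app}
To obtain an equivalence we need the usual direction for general tasks. Part 1 below is the argument of \citep{DFHPRR15a,JLNRSS19} in our notation. Part 2 avoids the requirement $\epsilon\le\alpha$ by reweighting the sample, as \citet{GLL26} do for linear queries. Both are proved in Appendix \ref{app:forward}.

\begin{theorem}[Transfer Theorem for Tasks]\label{thm:forward}
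For every task:
\begin{enumerate}
\item $\nada(k,6\alpha)\le\ndp(k,\alpha,\alpha,\alpha/24)$.
\item If every $\cF_y$ has pseudo-dimension at most $d$, where $d\ge1$, then
$$\nada(k,8\alpha)\le\ndp\big(k+\lceil\alpha^{-2}\rceil,\alpha,1,\alpha/24\big)+O\big(d\alpha^{-4}\log(2k/\alpha)\big).$$
\end{enumerate}
\end{theorem}

\begin{corollary}[Equivalence of Adaptivity and Privacy]\label{cor:equiv}
Fix a task, let $d$ be as above, and let $\Lambda,k_0\ge1$.
\begin{enumerate}
\item If $\nada(k,\alpha)\le\Lambda\sqrt k$ for all $k\ge k_0$, then $\ndp(K,25\alpha,1,\delta)=O(\Lambda\sqrt K\log^4(K/\delta))$ for all $\delta$ and all $K\ge\mathrm{poly}(k_0,\Lambda,1/\alpha)$.
\item If $\ndp(k,\alpha,1,\alpha/24)\le\Lambda\sqrt k$ for all $k\ge k_0$, then $\nada(K,8\alpha)=O(\Lambda\sqrt K)$ for all $K\ge\mathrm{poly}(k_0,d,1/\alpha)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For part 1, apply Theorem \ref{thm:main} with $k=\lceil\max\{k_0,2^{34}\Lambda^2,4\alpha^{-4}\}\rceil$ and $n=\lfloor\Lambda\sqrt k\rfloor$. When $K\ge k^7$ we have $n^2k^2\le n\sqrt{K/k}\le\Lambda\sqrt K$. Part 2 is immediate from Theorem \ref{thm:forward}.
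\end{proof}

\begin{remark}
Theorem \ref{thm:main} also turns privacy lower bounds, however they were proved, into adaptive lower bounds at a given $k$. If $\ndp(K,25\alpha,1,\delta)\ge\Lambda\sqrt K$ at $K=k^7$, where $k\ge2$, then
$$\nada(k,\alpha)+\alpha^{-2}=\Omega\Big(\min\Big\{k,\ \frac{\Lambda\sqrt k}{\log^4(k/\delta)}\Big\}\Big).$$
\end{remark}

We next determine which growth rates are possible. Call a task $\alpha$-\emph{guessable} if there is a fixed distribution $p$ on $\cY$ with $\Pr_{y\sim p}[\err(D,y)>\alpha]\le1/10$ for every $D$. Lemma \ref{lem:rule} extends the $\sqrt k$ lower bound of \citet{SU15} to every task that needs data at all.

\begin{lemma}\label{lem:sqrt}
If $n\ge\max\{\nada(k,\alpha),\alpha^{-2}\}$ and $k\ge2^{32}n^2$, then the task is $3\alpha$-guessable.
\end{lemma}
\begin{proof}
Take $f$ from Lemma \ref{lem:rule} and fix $D$. Let each coordinate independently be a draw from $D$ with probability $s$, and blank otherwise. Let $X$ count the draws, and let $F(s)=\E f$. By Cauchy--Schwarz,
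$$\Big\|\frac{dF}{ds}\Big\|=\frac{\|\E[(f-F(s))(X-ms)]\|}{s(1-s)}\le\sqrt{\frac{52m}k}\sqrt{\frac m{s(1-s)}}.$$
Integrating gives $\|F(1)-F(0)\|\le4m\sqrt{52/k}<1/8$. If $\err(D,y)>3\alpha$, then (\ref{eq:valid}) and Cauchy--Schwarz give $F_y(1)^2\le\E_{D^J}[f_y^2]/64$. So on these answers $F(1)$ has norm at most $1/8$, and $F(0)$ has norm at most $1/4$. The vector $F(0)=f(\bot,\dots,\bot)$ does not depend on $D$, and $\|F(0)\|^2\ge0.99$. Take $p(y)\propto F_y(0)^2$.
\end{proof}

For a family of tasks, let $\nada$ and $\ndp$ denote suprema over the family. The family is \emph{nontrivial} if some member fails to be $\alpha$-guessable for some $\alpha$. It is \emph{privately solvable} if for every fixed $\alpha$ we have $\ndp(1,\alpha,\epsilon,\delta)\le\epsilon^{-1}\mathrm{polylog}(2/(\epsilon\delta))$.

\begin{theorem}[Dichotomy]\label{thm:dich}
For every nontrivial family of tasks and every sufficiently small fixed $\alpha$, as $k\to\infty$,
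$$\nada(k,\alpha)=\begin{cases}\tilde\Theta(\sqrt k)&\text{if the family is privately solvable,}\\ \Omega(k)&\text{otherwise.}\end{cases}$$
\end{theorem}
\begin{proof}
Lemma \ref{lem:sqrt} gives $\nada(k,\alpha)=\Omega(\sqrt k)$. If the family is privately solvable, run the one-query mechanism on each query, with $\delta=\alpha/(48k)$ and $\epsilon$ a small multiple of $\alpha/\sqrt{k\ln(48/\alpha)}$. By advanced composition \citep{DRV10} the result is $(\alpha,\alpha/24)$-differentially private, and by a union bound it is $(\alpha,\alpha/24)$-sample accurate. Theorem \ref{thm:forward} gives $\nada(k,6\alpha)=\tilde O(\sqrt k)$ for every $\alpha$.

Otherwise, private solvability fails at some accuracy $\alpha_0$. Let $\alpha\le\alpha_0/3$ and $k\ge2^{17}\lceil\alpha^{-2}\rceil$. If $\nada(k,\alpha)\le2^{-17}k$, then (\ref{eq:one}) holds for every member of the family with $n=\lfloor2^{-17}k\rfloor$. This contradicts the choice of $\alpha_0$.
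\end{proof}

\citet{FS17} answer $k$ adaptive median queries with a number of samples that grows as $\tilde O(\sqrt k)$, times a factor depending on the size of the range. Some such factor is unavoidable for every mechanism.

\begin{theorem}\label{thm:median}
For medians over a range of size $T$,
$$\nada(k,1/8)=\Omega\Big(\min\Big\{k,\ \frac{\log^*T}{\log(2+\log^*T)}\Big\}\Big).$$
In particular, $k$ adaptive medians of real-valued statistics require $\Omega(k)$ samples, and the $O(k\log k)$ samples used by sample splitting are optimal up to the logarithm.
\end{theorem}
\begin{proof}
\citet{BNSV15} show that a $(1/5,1/(50N^2))$-differentially private algorithm which, given $N$ elements of $\{1,\dots,T\}$, returns a value between their minimum and maximum with probability at least $3/4$ must have $N=\Omega(\log^*T)$. Let $n=\max\{\nada(k,1/8),64\}$. If $n>2^{-17}k$ we are done. Otherwise apply (\ref{eq:one}) with $\epsilon=1/5$ and $\delta=c/n^3$, for a small absolute constant $c$. It gives $N=O(n\log n)$ and $\delta\le1/(50N^2)$. On data without blanks, an answer with error at most $3/8$ lies between the minimum and the maximum. So $n\log n=\Omega(\log^*T)$.

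Blanks play no essential role here. Replacing each blank by a fair choice between $0$ and $T+1$ preserves the mean of every test, and clipping an answer to $\{1,\dots,T\}$ preserves its accuracy.
\end{proof}

\section{Discussion}
Transfer theorems let us import algorithms from differential privacy. The converse shows that, when queries are plentiful, this strategy loses almost nothing, and that the lower bounds of differential privacy can be imported as well. Weaker stability notions can still improve constants, logarithms, and running time. They cannot enlarge the set of tasks for which data can be reused at a sublinear rate. The hypothesis $k\ge Cn$ is needed up to a logarithm, since sample splitting answers $\Omega(n/\log n)$ real-valued median queries.

Three questions remain. First, the additive term in (\ref{eq:many}) means that we recover the coefficient $n/\sqrt k$ only for $K\ge k^7$. We do not know whether $\tilde O(n)$ records always suffice to answer the original $k$ queries privately. Second, our rule is defined through a posterior distribution, and it is open whether an efficient adaptive mechanism yields an efficient private one. Third, like the analysts of \citep{HU14,SU15}, ours may ask arbitrary queries on a high-dimensional domain. Restricting the analyst or the domain is the natural place to look for data reuse beyond what privacy allows.

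\appendix
\section{Extensions: Arbitrary Tasks}\label{app:general}
The necessity of privacy does not depend on linear tests or on blanks. An \emph{arbitrary task} on finite sets $\cZ,\cY$ specifies a set $\mathrm{Good}(D)\subseteq\cY$ for each distribution $D$ on $\cZ$. This includes hypothesis tests and problems with a promise. Let $\mathrm{Good}^\gamma(D)$ be the union of $\mathrm{Good}(D')$ over all $D'$ with $\TV(D,D')\le\gamma$.

\begin{theorem}
Let $k\ge2^{17}n$. Suppose that on every finite domain some mechanism with $n$ samples has $y_t\in\mathrm{Good}(q_t(\cP))$ for all $t\le k$ with probability at least $2/3$, for every analyst and every $\cP$. Then for an absolute constant $C$, all $\gamma,\epsilon,\delta\in(0,1]$, and all
$$N\ge\frac C\epsilon\Big(n^2+\frac n\gamma\Big)\log\frac2{\epsilon\delta},$$
there is an $(\epsilon,\delta)$-differentially private algorithm that, given $N$ independent examples from any $D$, returns an element of $\mathrm{Good}^\gamma(D)$ except with probability $128/k+16n^2/N$.
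\end{theorem}
\begin{proof}
In this proof let $m=3n^2+\lceil4n/\gamma\rceil$. The population consists of $m+2n$ \emph{cells} of $w$ members each. Choose $w$ so large that $mw$ independent draws from any $D$ have empirical distribution within $\gamma/2$ of $D$, except with probability $1/k$.

The proof of Lemma \ref{lem:pad} applies to any notion of correctness. Condition its oracle on the $n$ draws falling in distinct cells, which has probability at least $5/6$. Against every strategy, all answers are then good with probability at least $1/2$. Let $U$ now be the set of cells drawn. Lemma \ref{lem:expose} holds for cells, with the same proof.

At each history at least $m$ cells are hidden, and we select $m$ of them. Define the score of a table as the probability that the answer is not good for it, plus $\frac1n\sum_iH(A,A_i)$ over the selected cells. Consider the strategy that always submits a table of maximum score. Since $0\le1-W_i\le\Pr[i\in U\mid\pi]$, the potential $\sum_iW_i$ stays in an interval of length $n$. As in Lemma \ref{lem:rule}, the clean rounds have expected total score at most $3+1/2$ and expected number at least $k/2$. Fix a history at which every table has score at most $7/k$.

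For $\bz\in\cZ^m$, let $A(\bz)$ be the law of the answer when the $j$th selected cell is filled with copies of $z_j$ and the other cells are filled with a fixed example. By Efron--Stein, $f=\sqrt A$ has $\Var_\mu f\le7n/k$ for every product $\mu$, so it is a stable rule.

The oracle reads at most one entry per cell. So for $\bz\sim D^m$, its answer has the same law as if all entries of the selected cells were drawn independently from $D$. Except with probability $1/k$, that table is within $\gamma/2+2n/m\le\gamma$ of $D$. Hence the answer lies outside $\mathrm{Good}^\gamma(D)$ with probability at most $8/k$.

The algorithm samples from $p_\mu$ with $\mu=\hat D^m$, where $\hat D$ is the empirical distribution of its input. With $r$ and $R$ as in the proof of (\ref{eq:one}), we have $m/N\le1/R$, so it is $(\epsilon,\delta)$-differentially private. By Lemma \ref{lem:sampler}(a), $p_\mu(y)\le16F_y(\mu)^2\le16\E_{\bz\sim\mu}[A(\bz)(y)]$. The oracle reads at most $n$ coordinates of $\bz$, chosen independently of $\bz$. These come from distinct input records except with probability $n^2/N$, and in that case they are independent draws from $D$. The failure probability is therefore at most $16(8/k+n^2/N)$.
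\end{proof}

\section{Details from Section \ref{sec:converse}}\label{app:converse}
\begin{proof}[Proof of Lemma \ref{lem:pad}]
Identify $\cZ$ with a cyclic group, and let $M$ be an accurate mechanism with $n$ samples on the domain $\cX=I\times\cZ^k$. For keys $\kappa\in\cZ^{I\times k}$, let $\cP_\kappa$ be uniform on the records $(i,\kappa_i)$. An analyst who knows $\kappa$ can run any strategy, by submitting its table $\bz$ in round $t$ as the deterministic query
$$q_t(i,\kappa')=a_{t,i}+\kappa'_t,\qquad\text{where }a_{t,i}=z_i-\kappa_{i,t}.$$
Then $q_t(\cP_\kappa)$ is the empirical distribution of the table. All answers are accurate with probability at least $2/3$ for every $\kappa$, and hence for uniformly random $\kappa$.

Let $U$ be the set of identities in the sample. For $i\notin U$, the key $\kappa_{i,t}$ is not in the sample and is used only in $a_{t,i}$. These values $a_{t,i}$ can therefore be replaced by fresh uniform values, without changing the joint law of the tables and answers. The oracle draws $n$ identities and their keys, and simulates $M$ with this replacement. It reads $z_i$ only for $i\in U$.
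\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compose}]
Consider one step and a symbol outside $B$, and let $Z=\ln(p/p')$. Since $|\theta Z|\le1$ and $|Z|\le1$,
$$e^{\theta Z}\le1+\theta Z+\theta^2Z^2,\qquad Z\le1-e^{-Z}+Z^2,\qquad Z^2\le9(1-e^{-Z/2})^2.$$
Together these give $pe^{\theta Z}\le p+\theta(p-p')+18\theta^2(\sqrt p-\sqrt{p'})^2$. Summing over symbols outside $B$,
$$\E_p\big[e^{\theta Z}\mathbf 1_{B^c}\big]\le\exp\big(\theta p'(B)+18\theta^2H(p,p')\big).$$
Let $E_0$ be the event that no symbol falls in its set $B$. Dividing each step by the right-hand side gives a supermartingale, so under the first law $\E[e^{\theta\sum Z}\mathbf 1_{E_0}]\le e^{\theta\xi+18\theta^2v}\le e$. Also $\Pr[E_0^c]\le\xi$. By Markov's inequality, the likelihood ratio of the whole sequence is at most $e^{\epsilon'}$ except with probability $\xi+e^{1-\theta\epsilon'}$. The other direction is symmetric.
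\end{proof}

\section{Details from Section \ref{sec:app}}\label{app:forward}
\begin{proof}[Proof of Theorem \ref{thm:forward}]
Let $\delta=\alpha/24$, and let $M$ be $(\epsilon,\delta)$-differentially private and $(\alpha,\delta)$-sample accurate. If $h:\cX\to[0,1]$ is determined by the transcript and the analyst's randomness, then for $S\sim\cP^n$,
\begin{equation}\label{eq:mult}
\E[h(\cP)]\le e^\epsilon\,\E[h(S)]+\delta.
\end{equation}
Indeed, let $h'$ be the function obtained when $S_i$ is replaced by a fresh record. Then $\E[h(\cP)]=\E[h'(S_i)]\le e^\epsilon\E[h(S_i)]+\delta$, and we average over $i$.

\emph{Part 1.} Here $\epsilon=\alpha$. Let $\rho$ be the probability that $g(q_t(\cP))>6\alpha$ for some $t$ and some $g\in\cF_{y_t}$. On that event choose such a pair and put $h(x)=\frac12(1+g(q_t(x)))$. Otherwise put $h=0$. By (\ref{eq:mult}) and sample accuracy,
$$\tfrac12(1+6\alpha)\rho\le e^\alpha\big(\tfrac12(1+\alpha)\rho+\delta\big)+\delta.$$
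Since $e^\alpha(1+\alpha)\le1+5\alpha$, we get $\rho\le8\delta/\alpha=1/3$.

\emph{Part 2.} Here $\epsilon=1$. Set aside $\ell=\lceil\alpha^{-2}\rceil$ independent holdout sets, each of size $O(d\alpha^{-2}\log(2k/\alpha))$. For fixed $q$ and $y$, draw one example from $q(x)$ for each record $x$ of a holdout. By uniform convergence for classes of pseudo-dimension $d$ \citep{Hau92}, these examples estimate $g(q(\cP))$ to within $\alpha$ for all $g\in\cF_y$, except with probability $\delta/(k\ell)$.

We run $M$ once and proceed in phases $s=1,\dots,\ell$. Phase $s$ uses holdout $s$ and a weight function $w_s:\cX\to[0,1]$, with $w_1\equiv1$. Given a query $q$, submit $x\mapsto w_s(x)q(x)+(1-w_s(x))[\bot]$ to $M$ and receive $y$. If the holdout estimate of $g(q(\cP))$ is at most $7\alpha$ for all $g\in\cF_y$, return $y$. Otherwise choose a violating $g$, put $g_s(x)=g(q(x))$, and let $w_{s+1}$ be $w_s+\alpha g_s$ clipped to $[0,1]$. Then retry $q$ in the next phase, or give up if $s=\ell$. At most $k+\ell$ queries reach $M$.

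The pairs $(q,y)$ checked in phase $s$ are a prefix of those that would arise if every check passed. That sequence has length at most $k$ and is independent of holdout $s$. So except with probability $\delta$, all estimates are accurate. In that case every answer that passes its check has error at most $8\alpha$, and every $g_s$ has $g_s(\cP)\ge6\alpha$.

It remains to bound the probability $\rho$ of giving up with $g_s(\cP)\ge6\alpha$ for all $s$. On that event put $h=\max\{0,\frac1\ell\sum_sg_s\}$, so that $h(\cP)\ge6\alpha$. Otherwise put $h=0$. At every point of $\cX$, and for each $w^*\in\{0,1\}$,
$$(w_{s+1}-w^*)^2\le(w_s-w^*)^2-2\alpha g_s(w^*-w_s)+\alpha^2.$$
Summing over $s$ and taking the better $w^*$ at each point gives $h\le\frac1\ell\sum_sw_sg_s+\alpha$ on the event. Unless sample accuracy fails, each $w_sg_s$ has mean at most $\alpha$ on $S$, so $h(S)\le2\alpha$. Treat the holdouts as part of the analyst's randomness. Then (\ref{eq:mult}) gives $6\alpha\rho\le e(2\alpha\rho+\delta)+\delta$, and hence $\rho\le7\delta/\alpha$. The total failure probability is at most $\delta+7\delta/\alpha\le1/3$.
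\end{proof}

\end{document}
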